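# Density Deconvolution from Regression Residuals: Minimax Exponents and Resolution Beyond the First Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the density of $u$ in the model $y=g(x)+u+v$, where $v$ is Laplace noise. The regression function and the density of the $q$ covariates are unknown and Hölder smooth of order $\alpha$. The target has an exponential moment, and at high frequencies the modulus of its characteristic function lies between two multiples of $|\tau|^{-\delta}$, $\delta>1$. The noise variance may be unknown if $u$ has a known lower bound. For symmetric targets we determine the minimax exponent of the mean integrated squared error for all $\alpha$, $q$ and $\delta$. For arbitrary targets we determine it when $q/\alpha\le 4\delta+3$ and bound it otherwise. This value is a sharp threshold. For $\delta\le5/2$, with or without symmetry, the density can be resolved on a polynomially finer scale than the minimax error of the regression function if and only if $q/\alpha>4\delta+3$. Our estimator does this with leading eigenvectors of matrices formed from neighboring residuals.

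**JEL No.:** C13, C14, D24

**Keywords:** Deconvolution, Minimax Rate, Nonparametric Regression, Stochastic Frontier

## 1 Introduction

Density deconvolution recovers the law of a target $u$ from observations of $\varepsilon=u+v$, where $v$ is independent noise. With Laplace noise the attainable rates are polynomial (Fan, 1991). If the characteristic function of $u$ decays like $|\tau|^{-\delta}$, the optimal mean integrated squared error (MISE) has order $n^{-(2\delta-1)/(2\delta+4)}$. We call this the *oracle rate*.

In the stochastic frontier model (Aigner, Lovell and Schmidt, 1977), however, $\varepsilon$ is a regression error and only residuals are available. Horrace and Parmeter (2011), building on Meister (2006), treat normal noise and a linear frontier, where the regression step is asymptotically harmless. Cai, Horrace and Parmeter (2020), henceforth CHP, point out that with Laplace noise the regression and the deconvolution both converge polynomially, so the first step may matter. For a nonparametric regression function they state a bound whose exponent is multiplied by $4/(4+q)$. What the first step must cost is left open.

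Related work concerns the error law itself. Efromovich (2005) gives conditions, with one covariate, under which the error density can be estimated as well as if the errors were observed. Shen, Gao, Witten and Han (2020) obtain the squared-error rate $n^{-1}+n^{-8\alpha/(4\alpha+q)}$ for the error variance with a rough regression function. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) study that problem under rough designs. We know of no minimax theory for deconvolution after a nonparametric first step.

Our aim is to supply one for the two-sided class of targets used by CHP. The regression function cannot be estimated more accurately than $n^{-\alpha/(2\alpha+q)}$ (Stone, 1982). Residuals are blurred by that amount, so one might expect finer features of the target to be lost. We show that they are lost, up to subpolynomial factors, when $q/\alpha\le4\delta+3$. When $q/\alpha>4\delta+3$, the characteristic function can be estimated at frequencies polynomially beyond this limit. For symmetric targets we find the exact minimax exponent for all $\alpha$, $q$ and $\delta>1$. For asymmetric targets the threshold is the same, and above it we obtain at least three fifths of the gain in the exponent of the frequency range.

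The estimator treats observations with nearby covariates as approximate repeated measurements of an unknown shift. Repeated measurements have a long history in deconvolution (Horowitz and Markatou, 1996; Li and Vuong, 1998). Linking phases through products at nearby frequencies goes back to Knox and Thompson (1974) in astronomical imaging. Eigenvector methods appear in angular synchronization (Singer, 2011) and multireference alignment (Abbe et al., 2019). We combine these ideas with projection-kernel statistics of the kind used by Robins, Li, Tchetgen and van der Vaart (2008). Our lower bound shows that, for symmetric targets, triples and larger groups of observations cannot improve the exponent.

Section 2 gives the model and the estimators. Section 3 contains the minimax theory, and Section 4 extends it to an unknown noise variance. Section 5 concludes. Proofs are in the appendices.

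## 2 The Residual Convolution Problem

We observe $(x_j,y_j)$ from

$$y_j=g(x_j)+u_j+v_j=g(x_j)+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$

Write $f_u$ for the target density, and $h_u$, $h_\varepsilon$ for characteristic functions.

**Assumption 1.** *The triples $(x_j,u_j,v_j)$ are i.i.d. with mutually independent components. The noise has characteristic function $(1+b^2\tau^2)^{-1}$, $b>0$.*

We take $b$ as known until Section 4.

**Assumption 2.** *The covariate has an unknown density $p\ge1/C_3$ on $[0,1]^q$. Both $g$ and $p$ lie in the Hölder ball of order $\alpha>0$ and radius $C_3>1$.*

**Assumption 3.** *The target satisfies $Eu=0$, $Ee^{|u|/A}\le3$, and*

$$C_1|\tau|^{-\delta}\le|h_u(\tau)|\le C_2|\tau|^{-\delta}\quad\text{for }|\tau|\ge\tau_0,$$

*where $\delta>1$ and $0<C_1<C_2$.*

Throughout, $A$ and $\tau_0\ge1$ exceed constants that depend only on $\delta,C_1,C_2$, so that the class is not degenerate. The minimax risk is

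$$R_n=\inf_{\hat f_u}\ \sup_{f_u,g,p}E\|\hat f_u-f_u\|_2^2 .$$

We write $R_n^{\rm sym}$ when $f_u$ is also required to be symmetric. The estimator of CHP uses only the modulus of the empirical characteristic function, so it is suited to symmetric targets such as the one in their simulations.

We use the notation

$$\kappa=q/\alpha,\qquad \bar\kappa=\max(\kappa,q),\qquad \gamma=\delta+2,\qquad \Lambda=\ln n,$$

$$S=n^{1/(\kappa+2)},\qquad H=S^{-1/\alpha},\qquad r=n^{-2/(4\alpha+q)},\qquad \rho=n^{-1/2}+n^{-4/(\kappa+4)} .$$

Thus $1/S$ is the minimax error for $g$, $nH^q=S^2$, and $|h_\varepsilon(\tau)|\asymp|\tau|^{-\gamma}$ for $|\tau|\ge\tau_0$. The symbols $\lesssim,\asymp,c,C$ involve constants that are uniform in $n$ and over the class. Side lengths of cubes are rounded by bounded factors so that the partitions below are nested.

**First step.** Using a quarter of the sample, fit a polynomial of degree $\lceil\alpha\rceil-1$ by least squares on each cube of side $H$. Call the result $\hat g$ and put $\Delta=g-\hat g$. From the remaining data take disjoint subsamples $\mathcal A$ and $\mathcal B$ whose sizes are independent Poisson variables with mean $n/4$. Their residuals are $\hat\varepsilon_j=\varepsilon_j+\Delta(x_j)$.

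**Neighboring residuals.** Subdivide the cubes into cubes of side $s\le H$. Let $\Pi_s$ be the projection in $L_2(dx)$ onto piecewise polynomials of degree at most $4\lceil\alpha\rceil^2$, and let $K_s$ be its kernel. Define

$$\hat M_s(t,t')=\frac{16}{n^2}\sum_{j\in\mathcal A}\sum_{l\in\mathcal B}K_s(x_j,x_l)\,e^{it\hat\varepsilon_j-it'\hat\varepsilon_l},\qquad \psi_k(\tau)=\int e^{i\tau\Delta}p^k\,dx\quad(k=1,2). \tag{2}$$

For small $s$, the mean of $\hat M_s(t,t')$ given the first step is close to $h_\varepsilon(t)\overline{h_\varepsilon(t')}\,\psi_2(t-t')$. The first-step error enters through $t-t'$, which can be small when $t$ and $t'$ are very large.

**A correction for the first step.** Let $P_k$ be the cubic Taylor polynomial of $1/\psi_k$ at zero. Put

$$D_{mm'}=\int E(\hat\varepsilon^{\,m}\mid x)\,E(\hat\varepsilon^{\,m'}\mid x)\,p^2\,dx,\qquad 0\le m,m'\le3 .$$

We estimate $D_{mm'}$ as in (2), with $s=r$ and with powers in place of exponentials. The moments $\mu_m=E\varepsilon^m$ satisfy

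$$D_{20}-D_{11}=\mu_2D_{00},\qquad D_{30}-D_{21}=2\mu_2D_{10}+\mu_3D_{00}.$$

Moreover $1/\psi_k(\tau)=h_\varepsilon(\tau)\big/\int E(e^{i\tau\hat\varepsilon}\mid x)p^k\,dx$. The coefficients of $P_k$ are therefore smooth functions of the $D_{mm'}$ and of $E\hat\varepsilon^{\,m}$, $m\le3$.

We estimate $E\hat\varepsilon^{\,m}$, $m\ge1$, by $(4/n)\sum_{\mathcal A}\hat\varepsilon_j^{\,m}$. We clip all these estimates to a fixed box that contains the true values and on which $D_{00}\ge1$, and substitute them. Finally we clip the coefficient of $\tau^m$ to modulus $C(\Lambda/S)^m$. This gives $\hat P_k$.

**Estimators of $h_\varepsilon$.** At low frequencies we use

$$\hat h^0(\tau)=\hat P_1(\tau)\,\frac4n\sum_{j\in\mathcal A}e^{i\tau\hat\varepsilon_j}. \tag{3}$$

At high frequencies we work with blocks $I=\{t_0,t_0+1,\dots,t_0+B-1\}$. Take the Hermitian part of the matrix

$$\big(\hat P_2(t-t')\,\hat M_s(t,t')\big)_{t,t'\in I}. \tag{4}$$

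Let $\hat{\mathbf h}_I$ be a leading unit eigenvector, multiplied by the square root of the positive part of its eigenvalue. It estimates $\mathbf h_I=(h_\varepsilon(t))_{t\in I}$ up to a common phase. For a symmetric target we take moduli and estimate one sign. Otherwise we align the phases of overlapping blocks. Appendix E specifies the blocks.

Given an estimate $\hat h$ on $[0,w]$, we extend it by conjugation and set

$$\hat f_u(z)=\frac1{2\pi}\int_{-w}^{w}e^{-i\tau z}(1+b^2\tau^2)\,\hat h(\tau)\,d\tau . \tag{5}$$

We then project onto a fixed $L_2$ ball containing the class. This bounds the loss and cannot increase it.

## 3 Asymptotic Theory

Assumptions 1–3 are in force in this section. Let $\mathcal E$ be the event that $\sup|\Delta|\le\Lambda/S$ and, if $\alpha>1$, that $|\nabla\Delta|\le\Lambda/(SH)$ inside each cube of side $H$. It has probability $1-O(n^{-1})$. Write $E_1$ for expectation given the first step, on $\mathcal E$.

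The first lemma covers frequencies below $S$.

**Lemma 1.** *For $1\le w\le S/\Lambda$, the estimator (5) based on $\hat h^0$ has MISE at most a constant times*

$$w^{1-2\delta}+\frac{w^5}{n}+\Lambda^C\big\{\rho^2+w^{1-2\delta}(w/S)^2\big\}.$$

*On any fixed bounded set of frequencies, $E_1|\hat h^0(\tau)-h_\varepsilon(\tau)|^2\lesssim\Lambda^C\rho^2$.*

The second lemma limits the length of a block by $S$, but allows its location to be far above $S$.

**Lemma 2.** *Let $I\subset[U,9U]$ be a block of length $B\le S/\Lambda$, with $U\ge\tau_0$. Put*

$$\eta=(Us^\alpha)^2+1\{\alpha>1\}\Big(\frac{Us}{SH}\Big)^{2\alpha}+\Big(\frac BS\Big)^4+B^3\rho+\frac{U^{2\gamma}}{n\sqrt{Bs^q}}+\frac{U^\gamma}{\sqrt n}. \tag{6}$$

*If $\eta\le\Lambda$, then*

$$E_1\min_{|z|=1}\|\hat{\mathbf h}_I-z\mathbf h_I\|^2\lesssim\Lambda^C\eta^2\,\|\mathbf h_I\|^2 .$$

The proofs are in Appendices B and C. To see how far Lemma 2 reaches, ignore logarithms and take $B=S\le U$. The first two terms of (6) remain bounded when $s^q=H^q(S/U)^{\bar\kappa}$. This leaves $N=nS^2(S/U)^{\bar\kappa}$ neighboring pairs. The rank-one signal in (4) has norm $SU^{-2\gamma}$, and the noise has norm $\sqrt{S/N}$. They balance at $U^{4\gamma+\bar\kappa}=S^{\kappa+5+\bar\kappa}$.

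Accordingly, define

$$\theta=\max\Big\{1,\ \frac{\kappa+5+\bar\kappa}{4\delta+8+\bar\kappa}\Big\},\qquad \nu(\vartheta)=\min\Big\{\frac{2\delta-1}{2\delta+4},\ \frac{(2\delta-1)\,\vartheta}{\kappa+2},\ \frac8{\kappa+4}\Big\}. \tag{7}$$

Note that $\theta>1$ exactly when $\kappa>4\delta+3$. The next lemma shows that no method does polynomially better.

**Lemma 3.** *The minimax risk satisfies*

$$R_n^{\rm sym}\gtrsim n^{-\frac{2\delta-1}{2\delta+4}}+n^{-\frac8{\kappa+4}}+n^{-o(1)}S^{-\theta(2\delta-1)} .$$

*This holds even if the design is known to be uniform and the target is supported in $[-A,A]$.*

The proof is in Appendix D. The three lemmas give our main results.

**Theorem 1.** *For all $\alpha>0$, $q\ge1$ and $\delta>1$,*

$$R_n^{\rm sym}=n^{-\nu(\theta)+o(1)} .$$

There are four possible regimes: the oracle rate, the resolution $1/S$ of the first step, the finer resolution $S^{-\theta}$, and the rate for the error variance. The last never determines the exponent when $\delta\le5/2$. In that case

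$$\nu(\theta)=\begin{cases}\dfrac{2\delta-1}{2\delta+4}, & \kappa\le2\delta+2,\\[2ex] \dfrac{2\delta-1}{\kappa+2}, & 2\delta+2\le\kappa\le4\delta+3,\\[2ex] \dfrac{(2\delta-1)(\kappa+5+\bar\kappa)}{(\kappa+2)(4\delta+8+\bar\kappa)}, & \kappa\ge4\delta+3.\end{cases}$$

**Theorem 2.** *Without symmetry, for all $\alpha>0$, $q\ge1$ and $\delta>1$,*

$$n^{-\nu(\theta)-o(1)}\le R_n\lesssim\Lambda^Cn^{-\nu(\theta_1)},\qquad\theta_1=1+\tfrac35(\theta-1).$$

*Moreover:*

*(i) If $\kappa\le4\delta+3$, then $R_n=n^{-\nu(1)+o(1)}$.*

*(ii) Let $\kappa_0=\min\{2\delta+2,\ (8\delta+36)/(2\delta-1)\}$. If $\kappa<\kappa_0$, then $R_n\asymp n^{-(2\delta-1)/(2\delta+4)}$. If $\kappa>\kappa_0$, then $R_n$ is larger than this by a power of $n$.*

*(iii) We have $R_n=O(n^{-c}S^{1-2\delta})$ for some $c>0$ if and only if $\kappa>4\delta+3$ and $(2\delta-1)(\kappa+4)<8(\kappa+2)$. The second condition always holds when $\delta\le5/2$.*

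Both proofs are in Appendix E. By Assumption 3, an estimator confined to frequencies below $w$ has squared error at least of order $w^{1-2\delta}$. Part (iii) therefore says exactly when the resolution of the first step can be beaten by a power of $n$.

Part (ii) answers the question raised by CHP. Since $\kappa_0>4$, a regression function with $\alpha=2$ costs nothing in rate for any $q\le8$. Their bank application has $q=6$ and $\delta=3$. At these values their nonparametric bound is $n^{-2/15}$, whereas the minimax rate under our assumptions is $n^{-1/2}$.

## 4 An Extension to Unknown Noise Variance

Two-sided bounds on $|h_u|$ do not by themselves identify $b$. For $b'<b$, the ratio

$$\frac{1+b'^2\tau^2}{1+b^2\tau^2}=\frac{b'^2}{b^2}+\Big(1-\frac{b'^2}{b^2}\Big)\frac1{1+b^2\tau^2}$$

is a characteristic function with values in $[b'^2/b^2,1]$. Multiplying $h_u$ by it and replacing $b$ with $b'$ leaves the law of the data unchanged. If $h_u$ satisfies the bounds with some slack and $b'$ is close to $b$, the new target satisfies them too. The unknown-variance rates stated by CHP thus require a further restriction.

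The frontier model provides one. In a cost frontier, $u$ in (1) is inefficiency minus its mean, so $u\ge-A$ whenever mean inefficiency is at most $A$. A production frontier is handled by changing signs.

**Theorem 3.** *Suppose that $b$ is unknown in an interval $[b_0,b_1]\subset(0,\infty)$, and add $u\ge-A$ to Assumption 3. Then Theorems 1 and 2 remain true, with the supremum in the risk also taken over $b$.*

The proof is in Appendix F. It uses the fact that the far left tail of the residuals is exactly exponential with scale $b$, provided that the first-step error is bounded.

## 5 Conclusion

We have determined the exponent of the minimax risk for Laplace deconvolution after a nonparametric regression. The result covers symmetric targets at every smoothness and dimension, and arbitrary targets when $q/\alpha\le4\delta+3$. The first step is free over a wide range. When it is costly, its own accuracy need not limit the resolution of the deconvolution.

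Several questions remain. For asymmetric targets above the threshold, our exponents $\nu(\theta_1)$ and $\nu(\theta)$ need not agree, because phase errors accumulate from block to block. Outside the oracle regime we have not determined the subpolynomial factors. Finally, our estimators use $\alpha$, $\delta$ and the constants of the class, and we have not studied adaptation.

## A General Appendix

**The first step.** Except with probability $O(ne^{-cS^2})$, each cube of side $H$ contains $\asymp S^2$ first-step observations and the Gram matrix of its rescaled monomials is well conditioned. The Taylor remainder of $g$ on a cube is $O(H^\alpha)=O(1/S)$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-1})$ all fitted coefficients are within $C\sqrt\Lambda/S$ of the rescaled Taylor coefficients. For $\alpha>1$ the gradient of the Taylor remainder is $O(H^{\alpha-1})=O(1/(SH))$. Hence $P(\mathcal E)=1-O(n^{-1})$.

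The Poisson sample sizes exceed the available data with exponentially small probability, and in that case we return zero. The loss is bounded, so both exceptional events can be ignored.

**Random matrices.** For independent centered $B\times B$ matrices $Z_l$ with sum $Z$, Tropp (2016) proves the operator-norm bound

$$E\|Z\|^2\lesssim\ln(2B)\max\{\|EZZ^*\|,\|EZ^*Z\|\}+\ln^2(2B)\,E\max_l\|Z_l\|^2 . \tag{A.1}$$

**Eigenvectors.** Let $M$ be Hermitian and let $\hat{\mathbf h}$ be its leading eigenvector, scaled as after (4). For any $\mathbf h\ne0$,

$$\min_{|z|=1}\|\hat{\mathbf h}-z\mathbf h\|\le4\,\|M-\mathbf h\mathbf h^*\|\big/\|\mathbf h\| . \tag{A.2}$$

Indeed, Weyl's inequality gives $\|M-\hat{\mathbf h}\hat{\mathbf h}^*\|\le\|M-\mathbf h\mathbf h^*\|$. So the Frobenius norm of $\hat{\mathbf h}\hat{\mathbf h}^*-\mathbf h\mathbf h^*$ is at most $2\sqrt2\,\|M-\mathbf h\mathbf h^*\|$. The square of that Frobenius norm is

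$$\|\hat{\mathbf h}\|^4+\|\mathbf h\|^4-2|\langle\hat{\mathbf h},\mathbf h\rangle|^2\ \ge\ \tfrac12\|\mathbf h\|^2\min_{|z|=1}\|\hat{\mathbf h}-z\mathbf h\|^2 .$$

**Testing.** We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Let targets be indexed by $\omega\in\{0,1\}^k$, with squared distances at least $\sigma^2$ times the Hamming distance. Suppose that the laws of the data, possibly averaged over priors on $g$, are within total variation $1/2$ for neighboring indices. Then the minimax risk is at least $ck\sigma^2$.

## B Proof of Lemma 1

Work on $\mathcal E$. For functions $F$ and $G$,

$$\langle\Pi_sF,\Pi_sG\rangle=\langle F,G\rangle-\langle F-\Pi_sF,\ G-\Pi_sG\rangle . \tag{B.1}$$

On a cube of side $r$, each of $p$ and $\Delta$ is a bounded polynomial of degree less than $\alpha$ plus $O(r^\alpha)$. So $pE(\hat\varepsilon^{\,m}\mid x)$ is within $O(r^\alpha)$ of the range of $\Pi_r$ for $m\le3$. By (B.1), the estimate of $D_{mm'}$ has bias $O(r^{2\alpha})=O(\rho)$. Its variance is

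$$O\Big(n^{-1}+n^{-2}\iint K_r^2\Big)=O(n^{-1}+n^{-2}r^{-q})=O(\rho^2).$$

We have $\psi_k(0)\ge1$ and $|\psi_k^{(m)}|\lesssim(\Lambda/S)^m$. The coefficient of $\tau^m$ in $P_k$ is therefore $O((\Lambda/S)^m)$, and clipping with a large enough constant cannot increase its estimation error $\Xi_m$. Thus $E_1\Xi_m^2\lesssim\min\{\rho^2,(\Lambda/S)^{2m}\}$. For $|\tau|\le S/\Lambda$, Taylor's theorem gives

$$|\hat P_k(\tau)|\lesssim1,\qquad|\hat P_k(\tau)\psi_k(\tau)-1|\lesssim(|\tau|\Lambda/S)^4+\sum_{m=0}^3|\tau|^m\,\Xi_m . \tag{B.2}$$

For $k=1$ the constant coefficient is known, so $\Xi_0=0$.

The normalized sum in (3) has mean $h_\varepsilon\psi_1$ and variance $4/n$. Since $S^{-4}\le\rho$,

$$E_1|\hat h^0(\tau)-h_\varepsilon(\tau)|^2\lesssim\frac1n+\Lambda^8|h_\varepsilon(\tau)|^2\sum_{m=1}^4\tau^{2m}\min\{\rho^2,S^{-2m}\}.$$

This proves the second claim. For the first, multiply by $(1+b^2\tau^2)^2$ and integrate, using

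$$\int_0^w(1+\tau)^{2m-2\delta}d\tau\lesssim\Lambda\,(1+w^{2m+1-2\delta}).$$

Then add $\int_{|\tau|>w}|h_u|^2\lesssim w^{1-2\delta}$ and apply Plancherel's identity. ∎

## C Proof of Lemma 2

Put $N=n^2s^q$ and note that $\|\mathbf h_I\|^2\asymp BU^{-2\gamma}$.

**Bias.** On a cube of side $s$ with center $c$, write $\Delta=\Delta(c)+G+O(s^\alpha)$, where $G$ is a polynomial of degree less than $\alpha$. If $\alpha\le1$ we take $G=0$. Otherwise $|G|\lesssim\Lambda s/(SH)$ on $\mathcal E$.

The Taylor polynomial of $e^{iz}$ of degree $\lceil\alpha\rceil-1$ has error $O(|z|^\alpha)$ on the real line when $\alpha>1$. Applying this with $z=tG$, and expanding $p$, gives for $t\in I$

$$\|pe^{it\Delta}-\Pi_s(pe^{it\Delta})\|_2\lesssim Us^\alpha+1\{\alpha>1\}\big(U\Lambda s/(SH)\big)^\alpha .$$

Now

$$E_1\hat M_s(t,t')=h_\varepsilon(t)\overline{h_\varepsilon(t')}\,\big\langle\Pi_s(pe^{it\Delta}),\Pi_s(pe^{it'\Delta})\big\rangle .$$

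By (B.1) and (B.2),

$$\big|\hat P_2(t-t')E_1\hat M_s(t,t')-h_\varepsilon(t)\overline{h_\varepsilon(t')}\big|\le|h_\varepsilon(t)h_\varepsilon(t')|\,\Xi,$$

where $\Xi$ does not depend on $t,t'$ and $E_1\Xi^2\lesssim\Lambda^C\eta^2$. The matrix of these errors has norm at most $\Xi\|\mathbf h_I\|^2$.

**Noise.** Choose a real orthonormal basis $\chi_l$ of the range of $\Pi_s$, with each element supported in one cube and bounded by $Cs^{-q/2}$. Define vectors

$$X_l=\frac4n\sum_{j\in\mathcal A}\chi_l(x_j)\,(e^{it\hat\varepsilon_j})_{t\in I},$$

and define $Y_l$ in the same way from $\mathcal B$. Then $\hat M_s=\sum_lX_lY_l^*$. Tildes will denote centering.

Given $x$, the residual modulo $2\pi$ has a bounded density, because it contains a Laplace summand. The frequencies in $I$ differ by integers. Parseval's identity on the circle therefore shows that the covariance matrices of $X_l$ and $Y_l$ have norm $O(1/n)$.

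The $(t,t')$ entry of $\sum_l\tilde X_l(E_1Y_l)^*$ has variance $O(|h_\varepsilon(t')|^2/n)$. The expected squared Frobenius norm of this matrix is thus $O(B\|\mathbf h_I\|^2/n)$. The same holds with $X$ and $Y$ exchanged.

Split $\sum_l\tilde X_l\tilde Y_l^*$ into a bounded number of sums, each having one basis function per cube. The summands in each are independent, by Poisson sampling. The variance parameter in (A.1) is $O(s^{-q}B/n^2)=O(B/N)$.

Each coordinate of $\tilde X_l$ or $\tilde Y_l$ is a centered Poisson sum with variance $O(1/n)$ and jumps $O(N^{-1/2})$. There are polynomially many coordinates, because $\eta\le\Lambda$. Bernstein's inequality gives

$$E_1\max_l\|\tilde X_l\|^2\|\tilde Y_l\|^2\lesssim\Lambda^4B^2(n^{-1}+N^{-1})^2 .$$

Combining these bounds with (A.1), and using $B\lesssim U$,

$$\frac{E_1\|\hat M_s-E_1\hat M_s\|^2}{\|\mathbf h_I\|^4}\lesssim\Lambda^C\Big\{\frac{U^{2\gamma}}n+\frac{U^{4\gamma}}{NB}+\frac{U^{4\gamma}}{n^2}+\frac{U^{4\gamma}}{N^2}\Big\}\lesssim\Lambda^C(\eta^2+\eta^4).$$

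Multiplying the entries of a matrix by $t-t'$ is the same as taking its commutator with a diagonal matrix of norm at most $B/2$. By the clipping of the coefficients and $B\le S/\Lambda$, entrywise multiplication by $\hat P_2(t-t')$ increases the operator norm by at most a constant factor. Taking the Hermitian part does not increase the distance to $\mathbf h_I\mathbf h_I^*$. Now apply (A.2). ∎

## D Proof of Lemma 3

The design is uniform throughout.

### D.1 A family of targets, and the oracle term

The difference of two independent Gamma$(\delta/2,1)$ variables has characteristic function $(1+\tau^2)^{-\delta/2}$. Its density is continuous and positive at zero. Multiply that density by an even, nonnegative, smooth cutoff equal to one at zero. The Fourier transform is then convolved with a rapidly decreasing function of integral one, so it remains asymptotic to $|\tau|^{-\delta}$.

After normalizing and rescaling, we have an even continuous density $f_*$ on some $[-A_0,A_0]$, with $f_*(0)>0$ and $|\tau|^\delta h_*(\tau)\to(C_1+C_2)/2$. We require $A\ge A_0+1$. We take $\tau_0$ so large that $|\tau|^\delta h_*(\tau)$ lies in the middle half of $[C_1,C_2]$ for $|\tau|\ge\tau_0$.

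Let $\zeta$ be an even, nonnegative, smooth bump supported where $f_*\ge f_*(0)/2$. For large $T$, let $\mathcal K$ be the multiples in $[T,2T]$ of a large fixed integer. Put

$$f_\omega=f_*+c_0T^{-\delta}\sum_{k\in\mathcal K}\omega_k\zeta_k,\qquad\zeta_k(z)=\zeta(z)(\cos kz-c_k),\qquad\omega\in[0,1]^{\mathcal K}.$$

Here $c_k$ makes $\int\zeta_k=0$, and it decays faster than any power of $T$.

The perturbation is $O(T^{1-\delta})$ uniformly, and its Fourier transform is at most $Cc_0\max(T,|\tau|)^{-\delta}$ in modulus. So for small $c_0$ every $f_\omega$ is a symmetric density satisfying Assumption 3. The Gram matrix of the $\zeta_k$ is diagonally dominant, so $\|f_\omega-f_{\omega'}\|_2^2\gtrsim T^{-2\delta}\|\omega-\omega'\|^2$. By Assouad's lemma,

$$R_n^{\rm sym}\gtrsim T^{1-2\delta} \tag{D.1}$$

whenever neighboring vertices give data laws within total variation $1/2$.

Let $f$ be the convolution of $f_\omega$ with the Laplace density, and let $W=\partial f/\partial\omega_k$. Then $\int W=0$ and $\|W\|_2\lesssim c_0T^{-\gamma}$. The part of $\|W\|_2$ that comes from frequencies $|\tau|<T/2$ decays faster than any power of $T$.

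For a function $F$ of $m$ variables, put $\|F\|_f^2=\int F^2/f^{\otimes m}$. Let $\mathcal V\subset L_2(\mathbb R)$ consist of the functions that are multiples of $e^{-|z|/b}$ on each half-line $\pm z>A_0+1$. Since $f\asymp e^{-|z|/b}$,

$$\|F\|_f\le C^m\|F\|_2\qquad\text{for }F\in\mathcal V^{\otimes m}. \tag{D.2}$$

For $m=1$ this follows by integrating the two tails, and the bound passes to tensor products. All functions to which we apply (D.2) are built from $f$ and $W$ by differentiation, tensor products, and averages over shifts of size $o(1)$. They therefore lie in these spaces.

With $g=0$, the derivative in $\omega_k$ of the density of the data has $L_1$ norm at most $\sqrt n\|W\|_f\lesssim c_0\sqrt n\,T^{-\gamma}$. Taking $T=n^{1/(2\gamma)}$ and $c_0$ small in (D.1) gives the first term of the lemma.

### D.2 The variance term

We may assume $\kappa>4$, since otherwise this term is smaller than the first. As in Shen et al. (2020), we hide part of the error variance in $g$. As in Aronow and Lopatto (2026), we match the laws of single observations exactly. Here we must also preserve the lower bound in Assumption 3.

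Take a Poisson process of small fixed intensity on $\mathbb R^q$, and keep the points with no other point within distance 2. At each kept point place a smooth bump of radius one with an independent random sign. The resulting field $Z$ is stationary and symmetric, and its derivatives of each order are bounded. Its restrictions to sets more than 6 apart are independent. The probability $P(Z(0)\ne0)$ is positive and as small as we wish.

Let $a=c_0r^\alpha$ and compare two hypotheses. In the first, the target is $f_*$ and $g(x)=aZ(x/r)$. In the second, $g=0$ and the target has characteristic function $h_*(\tau)E\cos(a\tau Z(0))$. The last factor lies in $[1-2P(Z(0)\ne0),1]$, so both hypotheses are admissible. The $L_2$ distance between the targets is at least $ca^2$.

Join design points within distance $6r$. Given the design, the connected components are independent under both hypotheses, and isolated observations have the same law under both. Since $nr^q=n^{-(\kappa-4)/(\kappa+4)}$, the probability of a component with more than $m_0$ points is $O(n(nr^q)^{m_0})=o(1)$ for a large fixed $m_0$.

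On a component of size $m\le m_0$, each law is a mixture of translates of $f^{\otimes m}$ (with $\omega=0$) by a centered vector of size $O(a)$. The functions $f,f',f''$ are square integrable because $\gamma>3$. By Taylor's theorem and (D.2), both mixtures are within $O(a^2)$ of $f^{\otimes m}$ in $\|\cdot\|_f$. Their squared Hellinger distance is therefore $O(a^4)$.

The expected number of components with at least two points is $O(n^2r^q)$, and $n^2r^qa^4\asymp c_0^4$. For small $c_0$ the total variation distance is below $1/2$. Hence $R_n^{\rm sym}\gtrsim a^4\asymp n^{-8/(\kappa+4)}$.

### D.3 The resolution term

Fix a small $\iota>0$ and put $\ell=n^\iota$ and $T=\ell^4S^\theta$. We construct a prior on $g$ under which the total variation distance between neighboring vertices tends to zero. Since $\iota$ is arbitrary, (D.1) will complete the proof.

**Step 1: the prior.** Let $0\le\beta\le1$ be smooth, equal to one on $[-1,1]^q$, and zero outside $[-2,2]^q$. We use two families of functions.

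- For each cube of side $H$ with center $c$, take the $q+1$ *coarse* functions $\beta(\tilde x)$ and $\tilde x_1\beta(\tilde x),\dots,\tilde x_q\beta(\tilde x)$, where $\tilde x=(x-c)/H$.
- For each cube of side $s\asymp(\ell^3/T)^{1/\alpha}=o(H)$ with center $c$, take the *fine* function $\beta((x-c)/s)$.

Denote all these functions by $\beta_a$. Put $V_a=S$ for the coarse ones and $V_a=T/\ell^3$ for the fine ones. Let $g=\sum_a\xi_a\beta_a$ with independent coefficients, where $V_a\xi_a/c_0$ has density proportional to $\exp\{-1/(1-z^2)\}$ on $(-1,1)$. For small $c_0$, every such $g$ satisfies Assumption 2. Write $\pi$ for the density of $\xi$.

Attach to observation $j$ the $q+2$ functions of the coarse cube and the fine cube that contain $x_j$. Let $N_j$ be the set of other observations in the support of its coarse function $\beta(\tilde x)$. That function equals one on the support of the attached fine function. With probability tending to one, $\max_j|N_j|\le CS^2$. We condition on such a design until Step 5.

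Put $\varepsilon_l=y_l-g(x_l)$. The joint density of $(\xi,y)$ is $P=\pi(\xi)\prod_lf(\varepsilon_l)$. For a function $Q(\xi,y)$ put $\|Q\|_P^2=\iint Q^2/P$. Write $Q\equiv Q'$ if the two functions have the same integral over $\xi$.

If $Q\equiv\partial P/\partial\omega_k$, the derivative of the marginal density of $y$ has $L_1$ norm at most $\|Q\|_P$, by the Cauchy–Schwarz inequality. It suffices to find such a $Q$ whose norm tends to zero in mean over the design, uniformly in $\omega$ and $k$.

**Step 2: an expansion.** Choose a fixed integer $d$ with $nS^{(3-2\gamma)(d+1)}\to0$. Then choose a fixed integer $m>\gamma$ with $n^{d+1}\ell^{-m}\to0$. Let $\varphi$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,m-1$. Write $\varphi_V(z)=V\varphi(Vz)$.

Split $f=f_0+f_1$ with $f_0=f*\varphi_S$. Then $\int f_1=0$, and the Fourier transform of $f_1$ is $O((1+|\tau|)^{-\gamma})$. By Plancherel's identity and (D.2),

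$$\|f_1\|_f^2\lesssim S^{1-2\gamma},\qquad\|f_0^{(e)}\|_f\lesssim S^{e-1}\quad(1\le e\le m). \tag{D.3}$$

Expanding the factors indexed by $N_j$ gives

$$\frac{\partial P}{\partial\omega_k}=\sum_j\sum_{J\subset N_j}F_{jJ}\,\Gamma_{jJ},$$

where

$$F_{jJ}=W(\varepsilon_j)\prod_{l\in J}f_1(\varepsilon_l),\qquad\Gamma_{jJ}=\pi(\xi)\prod_{l\in N_j\setminus J}f_0(\varepsilon_l)\prod_{l\notin N_j\cup\{j\}}f(\varepsilon_l).$$

We need an orthogonality bound. Let each $G_{jJ}$ be a function of the errors indexed by $J\cup\{j\}$ that integrates to zero in each variable. Then

$$\Big\|\sum_{j,J}G_{jJ}\Gamma_{jJ}\Big\|_P^2\lesssim\sum_{j,J}4^{|J|}\|G_{jJ}\|_f^2 . \tag{D.4}$$

To prove this, divide by $P$ and expand $\prod_{l\in N_j\setminus J}(1-f_1/f)(\varepsilon_l)$. Each resulting term depends on a set $J'\supset J\cup\{j\}$ of the errors and is centered in each of them. Under $P$ the errors are independent, so terms with different $J'$ are orthogonal. A given $J'$ arises from at most $4^{|J'|}$ pairs $(j,J)$. By the Cauchy–Schwarz inequality, the left side of (D.4) is at most

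$$\sum_{j,J}4^{|J|+1}\|G_{jJ}\|_f^2\,(1+4\|f_1\|_f^2)^{|N_j|}.$$

The last factor is bounded, by (D.3).

By (D.4), the terms with $|J|>d$ have total squared norm $O(nS^{(3-2\gamma)(d+1)})=o(1)$. From now on $|J|\le d$.

**Step 3: smoothness of $\Gamma_{jJ}$.** Let $\beta_a$ be attached to $j$, and let $\partial_a$ denote differentiation in $\xi_a$ at fixed $y$. We claim that

$$\|\partial_a^m\Gamma_{jJ}\|_P\lesssim V_a^m . \tag{D.5}$$

Put $g_{ee'}=\int f_0^{(e)}f_0^{(e')}/f$. Then $g_{00}=1+\|f_1\|_f^2$, and $g_{e0}=-\int f_0^{(e)}f_1/f$ for $e\ge1$. By (D.3), $|g_{ee'}|\lesssim S^{e+e'-2}$ whenever $(e,e')\ne(0,0)$.

Expand the squared norm in (D.5) by Leibniz's rule and change variables from $y$ to $\varepsilon$. Each term factorizes. Suppose that $m'$ of the $2m$ derivatives fall on $n'$ distinct observations, and that the rest fall on $\pi$. There are $O(S^{2n'})$ such terms. Each is $O(S^{m'-2n'}V_a^{2m-m'})$, because $g_{00}^{|N_j|}$ is bounded. Since $S\le V_a$, (D.5) follows.

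**Step 4: integration by parts.** Let $\delta_0$ be the point mass at zero. The moments of $\delta_0-\varphi$ of order below $m$ vanish. It is therefore the $m$th derivative of a bounded, compactly supported function $\phi$, and

$$\delta_0-\varphi_V=V^{-m}(\phi_V)^{(m)},\qquad\phi_V(z)=V\phi(Vz).$$

Let $\mathbf b_a=(\beta_a(x_l))_{l\in J\cup\{j\}}$ and $V=\ell V_a$. For a function $F$ of the errors indexed by $J\cup\{j\}$, define

$$\mathcal S_aF(\varepsilon)=\int F(\varepsilon-z\mathbf b_a)\varphi_V(z)\,dz,\qquad\mathcal T_aF(\varepsilon)=\int F(\varepsilon-z\mathbf b_a)\phi_V(z)\,dz .$$

Then $F-\mathcal S_aF=V^{-m}(-\partial_a)^m\mathcal T_aF$. Integrating by parts in $\xi_a$ gives

$$F\,\Gamma_{jJ}\equiv(\mathcal S_aF)\,\Gamma_{jJ}+V^{-m}(\mathcal T_aF)\,\partial_a^m\Gamma_{jJ}.$$

By (D.2) and (D.5), the last term has norm $O(\ell^{-m}\|F\|_2)$.

Apply this successively for the $q+2$ functions attached to $j$, starting from $F=F_{jJ}$. This replaces $F_{jJ}$ with $G_{jJ}=(\prod_a\mathcal S_a)F_{jJ}$. The errors, summed over all $j$ and $|J|\le d$, have norm $O(n^{d+1}\ell^{-m})=o(1)$.

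Each $G_{jJ}$ still integrates to zero in each variable. By (D.2) and (D.4), it remains to show that

$$E\sum_j\sum_{J\subset N_j,\ |J|\le d}\|G_{jJ}\|_2^2\to0, \tag{D.6}$$

where the expectation is now over the unrestricted design.

**Step 5: the surviving frequencies.** The operator $\mathcal S_a$ multiplies the Fourier transform by $\hat\varphi(\mathbf b_a\cdot\mathbf t/(\ell V_a))$, and $\hat\varphi$ decreases rapidly. Up to an error smaller than any power of $1/n$, we may restrict the Plancherel integral for $\|G_{jJ}\|_2^2$ to the region

$$|t_j|\ge T/2,\qquad|\mathbf b_a\cdot\mathbf t|\le\ell^2V_a\quad\text{for each attached }a .$$

For the fine function, $\beta_a(x_j)=1$ and $\ell^2V_a=T/\ell$. So the region is empty if $J$ is empty. Otherwise, at each point of the region some $l\in J$ has $|t_l|\ge T/(4d)$ and has $x_l$ in the support of the fine function.

Fix such an index $l$, and fix all design points and frequencies other than $(x_l,t_l)$. The coarse constraints take the form

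$$|t_l-\sigma_0|\le\ell^2S,\qquad|t_l\tilde x_l-\sigma|_\infty\le\ell^2S,$$

where $\tilde x_l=(x_l-c)/H$ is bounded, and $\sigma_0$ and $\sigma$ are fixed. They imply $|\sigma_0|\gtrsim T$ and $|\tilde x_l-\sigma/\sigma_0|_\infty\lesssim\ell^2S/T$. Thus $x_l$ lies in a set of volume at most

$$C\min\{s^q,\ H^q(\ell^2S/T)^q\}\lesssim\ell^{3\bar\kappa}H^q(S/T)^{\bar\kappa}.$$

The integral of $|\hat f_1(t_l)|^2$ over the permitted $t_l$ is $O(\ell^2ST^{-2\gamma})$. Summing over the at most $n$ choices of $l$ gives a factor

$$O\big(\ell^{2+3\bar\kappa}S^3(S/T)^{\bar\kappa}T^{-2\gamma}\big).$$

Each remaining member of $J$ contributes a factor $O(nH^q\|f_1\|_2^2)=O(S^{3-2\gamma})=O(1)$. The index $j$ contributes $O(n\|W\|_2^2)=O(nT^{-2\gamma})$. Apart from negligible terms, (D.6) is therefore at most

$$C\ell^{2+3\bar\kappa}\,\frac{S^{\kappa+5+\bar\kappa}}{T^{4\gamma+\bar\kappa}}\le C\ell^{2+3\bar\kappa-4(4\gamma+\bar\kappa)}\to0,$$

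by the definitions of $\theta$ and $T$. Integrating over $\omega_k\in[0,1]$ shows that the total variation distance tends to zero. ∎

## E Proofs of Theorems 1 and 2

The lower bounds follow from Lemma 3 and $R_n\ge R_n^{\rm sym}$.

Lemma 1 with $w=\min\{n^{1/(2\gamma)},S/\Lambda\}$ gives $R_n\lesssim\Lambda^Cn^{-\nu(1)}$. This proves both upper bounds when $\theta=1$. If $\kappa<\kappa_0$, the term multiplied by $\Lambda^C$ in Lemma 1 is polynomially smaller than the oracle rate, which proves the first half of Theorem 2(ii).

Now let $\kappa>4\delta+3$ and put $Y=S^{\theta-1}$. From (7),

$$Y^{4\gamma+\bar\kappa}=S^{\kappa+5-4\gamma},\qquad\theta-1\le\frac{\kappa-4}{\kappa+4},\qquad2\gamma\theta\le\frac{\kappa+5}2<\kappa+2. \tag{E.1}$$

In particular $S^3\rho Y\lesssim1$ and $(SY)^\gamma\le\sqrt n$.

**Choice of blocks.** Put $L=1$ for symmetric targets and $L=Y^{4/5}$ otherwise. Set

$$w=\frac{SY}{\sqrt L},\qquad B_1=\frac S{4\Lambda L^{1/4}},\qquad s_1=HY^{-\bar\kappa/q}.$$

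Thus $w=S^\theta$ in the symmetric case and $w=S^{\theta_1}$ otherwise.

Let $\lambda(t)=\ln t/\ln w$. For each $t_0\in[\tau_0,\tau_0+1)$, and as long as $t_k\le w$, define

$$t_{k+1}=t_k+\big\lceil B_1^{\lambda(t_k)}\big\rceil,\qquad O_k=\{t_k,\ t_k+1,\ \dots,\ t_{k+1}-1\}.$$

As $t_0$ varies, these sets cover each frequency in $[\tau_0,w]$ exactly once. We have $t_{k+1}\le3t_k$, and consecutive sets have comparable sizes.

On $[0,\tau_0)$ and on $O_0$, which has bounded size, we use $\hat h^0$. For $k\ge1$ we apply (4) to $I_k=O_{k-1}\cup O_k$ with $s=r^{1-\lambda}s_1^\lambda$, where $\lambda=\lambda(t_k)$.

**Error on one block.** Here $U\asymp w^\lambda$ and $B\asymp B_1^\lambda$. Up to constants, each term of (6) is thus the geometric interpolation of its values at $\lambda=0$ and $\lambda=1$.

At $\lambda=0$ we have $(U,B,s)=(1,1,r)$, and every term is $O(\rho)$. This uses $r^{2\alpha}\asymp1/(nr^{q/2})\lesssim\rho$, $S^{-4}\le\rho$, and $SH\gtrsim1$ when $\alpha>1$.

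At $\lambda=1$ the first three terms are $O(1/L)$ by the definitions, because $\bar\kappa/q=1/\min(\alpha,1)$. For the other three, (E.1) gives

$$LB_1^3\rho\le S^3\rho L^{1/4}\lesssim1,\qquad\frac{L^2w^{4\gamma}}{n^2B_1s_1^q}\asymp\Lambda L^{9/4-2\gamma}\le\Lambda,\qquad\frac{Lw^\gamma}{\sqrt n}\le L^{1-\gamma/2}\le1 .$$

Hence $\eta\lesssim\sqrt\Lambda\,\rho^{1-\lambda}L^{-\lambda}$. Let

$$\eta_k=\min_{|z|=1}\|\hat{\mathbf h}_{I_k}-z\mathbf h_{I_k}\|\big/\|\mathbf h_{I_k}\| .$$

Lemma 2 yields

$$(E_1\eta_k^2)^{1/2}\lesssim\Lambda^C\rho^{1-\lambda}L^{-\lambda}. \tag{E.2}$$

By Lemma 1, the relative error $\eta_0$ of $\hat h^0$ on $O_0$ has root mean square $O(\Lambda^C\rho)$.

**Symmetric targets.** The function $h_\varepsilon$ is real and has constant sign on $[\tau_0,\infty)$. We estimate this sign by that of $\operatorname{Re}\hat h^0(\tau_0)$. By Lemma 1 and Chebyshev's inequality it is wrong with probability $O(\Lambda^C\rho^2)$, which contributes the same order to the risk. On $O_k$ we use the moduli of the coordinates of $\hat{\mathbf h}_{I_k}$, multiplied by the estimated sign. With the correct sign, the relative error on $O_k$ is $O(\eta_k)$.

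**General targets.** Successively multiply $\hat{\mathbf h}_{I_k}$ by the unit scalar that best matches it to the current estimate on $O_{k-1}$, and keep its coordinates on $O_k$. The rotated vector is within $\eta_k\|\mathbf h_{I_k}\|$ of $z_k\mathbf h_{I_k}$ for some $|z_k|=1$. Put $z_0=1$.

By Assumption 3, the norms of $h_\varepsilon$ on consecutive sets $O_k$ are comparable. Some rotation, and hence the best one, has relative mismatch $O(\eta_{k-1}+\eta_k)$ on $O_{k-1}$. The triangle inequality then gives $|z_k-z_{k-1}|\lesssim\eta_{k-1}+\eta_k$. So the relative error on $O_k$ is $O(\eta_0+\dots+\eta_k)$.

In this case $w/B_1=4\Lambda L$. The number of indices with $t_k\in[w^\lambda,2w^\lambda]$ is therefore $O(\Lambda L^\lambda)$. By (E.2), Minkowski's inequality and summation over $O(\Lambda)$ dyadic ranges, the relative error on $O_k$ has root mean square $O(\Lambda^C\rho^{1-\lambda(t_k)})$.

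**The risk.** In either case, the sets $O_k$ with $t_k\in[w^\lambda,2w^\lambda]$ contribute to the MISE at most

$$C\Lambda^C(\rho^2)^{1-\lambda}(w^{1-2\delta})^\lambda\le C\Lambda^C(\rho^2+w^{1-2\delta}),$$

after integration over $t_0$. Frequencies below $\tau_0$ or in $O_0$ contribute $O(\Lambda^C\rho^2)$. Those above $w$ contribute $O(w^{1-2\delta})$. Summing gives the upper bounds in both theorems.

Parts (i) and (iii) of Theorem 2 follow from (7), since $\theta_1>1$ exactly when $\theta>1$. The second half of (ii) follows from Lemma 3, using the last inequality of (E.1) when $\theta>1$. ∎

## F Proof of Theorem 3

The targets in Lemma 3 are supported in $[-A,A]$, so the lower bounds are unchanged.

On $\mathcal E$ we have $|\Delta|\le1$ for large $n$, and hence $\Delta(x)+u\ge-A-1$. For $z\ge0$,

$$P(\hat\varepsilon<-A-1-z\mid\hat g)=\tfrac12e^{-z/b}\,E_1e^{-(A+1+\Delta(x)+u)/b}.$$

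By Jensen's inequality the expectation is at least $e^{-(A+2)/b_0}$. The number of residuals in $\mathcal A$ below $-A-1$ is therefore Poisson with mean at least $cn$. Their distances from $-A-1$ are independent exponential variables with mean $b$. Let $\hat b$ be their average clipped to $[b_0,b_1]$, with $\hat b=b_0$ if there are none. Then $E_1(\hat b-b)^2\lesssim1/n$.

All constants in the upper bounds are uniform over $[b_0,b_1]$, and $b$ is used only in (5). The ratio $(1+\hat b^2\tau^2)/(1+b^2\tau^2)$ is bounded and differs from one by $O(|\hat b-b|)$, uniformly in $\tau$. Replacing $b$ with $\hat b$ thus multiplies each risk bound by at most a constant and adds $O(1/n)$. ∎
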